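\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Optimal size of symbolic controllers]{Optimal size of symbolic controllers for input--affine systems with matched infinite states specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic controllers that make a plant follow a differential equation with precision $\eps$ are usually extracted from finite abstractions, which have at least order $\eps^{-n}$ states in dimension $n$. We show that order $1/\eps$ suffices for the controller, in every dimension. The plant is smooth and input--affine. The specification has nondegenerate equilibria and is matched, that is, reproduced by a smooth feedback with values in the interior of the input set. We construct a memoryless controller with $O(1/\eps)$ polyhedral cells and one constant input per cell. It achieves precision $\eps$ for all sampling times and measurement errors below a constant times $\eps^{2}$, on any fixed finite horizon, and on the infinite horizon if the specification is incrementally exponentially stable. The plant may be unstable, and the design takes $O(1/\eps)$ arithmetic operations. Under a rank or curvature condition on the matching feedback, every controller with convex cells needs order $1/\eps$ of them, whatever its memory and sampling time. The constants depend on $n$ in general. We also identify a class of problems in which they do not.
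\end{abstract}

\maketitle

\section{Introduction}

Symbolic control replaces a continuous plant by a finite model, solves a discrete synthesis problem on the model, and returns a controller in the form of a table, which assigns an input to each cell of a quantization of the state space \cite{Tab09}. Approximate bisimulation \cite{GP07} made the method available for incrementally stable nonlinear systems \cite{PGT08}, and the stability requirement was removed later \cite{ZPMT12,RWR17}. Pola, Borri and Di Benedetto \cite{PBD10} extended this framework to specifications with infinitely many states, namely differential equations whose trajectories the plant must follow with a precision $\eps$. They merged the construction of the models and the synthesis into one algorithm, and showed that its output is the smallest system exactly bisimilar to the controller obtained from the full models. This minimality is relative to a lattice fixed in advance. If the controller has to work on an open set of initial states in $\R^{n}$, its size is still at least of order $\eps^{-n}$.

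Much work has been devoted to reducing such sizes. We mention nonuniform quantizers \cite{TI09}, lazy multi--layered abstractions \cite{HMMS18}, ellipsoidal cells with local feedback laws \cite{CEJ24}, models whose states are input words \cite{LGG13}, and the compression of a computed controller, for instance by decision diagrams or decision trees \cite{Gir13,ZVM18,AJJ20}. To our knowledge, these works do not determine how small a controller can be as a function of $\eps$. Approximation theory suggests that the answer must depend strongly on $n$. A smooth scalar feedback can be approximated pointwise within $\eps$ by a function that is constant on $O(\eps^{-(n+1)/2})$ convex cells, and this order cannot be improved if its Hessian is definite at some point \cite{Dav12,DKS20}.

In this paper we determine the optimal order, and it is $1/\eps$ in every dimension. We consider smooth input--affine plants, and specifications with nondegenerate equilibria that are matched by a smooth feedback with values in the interior of the input set. Matching is close to necessary when $\eps$ is arbitrary (Section \ref{sec:problem}). The horizon is finite, or it is infinite and the specification is incrementally exponentially stable. Under these assumptions a memoryless table with $O(1/\eps)$ polyhedral cells solves the problem for all sampling times and measurement errors below a constant times $\eps^{2}$ (Theorem \ref{th:main}). The table is computed in $O(1/\eps)$ operations, and no model of the plant or of the specification is built. If the matching feedback has rank at least two, or has a level set with two nonzero principal curvatures, then no controller with convex cells can be of smaller order, even with unlimited memory (Theorem \ref{th:lower}). The same theorem shows that the optimal order is in general out of reach for cubic cells of any sizes, and for a fixed sampling time. The constants in these results depend on the data, including $n$. For plants with an unactuated increasing coordinate and feedbacks that are sums of $M$ ridge functions, we obtain size $O(M/\eps)$ with a constant independent of $n$ (Theorem \ref{th:dimfree}).

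The input of our controller approximates the matching feedback only on average along trajectories. Away from equilibria some linear function of the state increases and can serve as a clock. We cut the state space into thin slabs transversal to the motion, and cut each slab by a few slanted hyperplanes. The time that a trajectory spends in each piece is then a piecewise affine function of its position in the slab. Each slab carries one term of a multiscale expansion of the feedback, and terms that need many cells are used rarely.

Several ingredients are borrowed. Averaging by pulse--width modulation is classical, see e.g.\ \cite{TMN04}. Applying the terms of a vector field one after another in time is the way narrow neural differential equations emulate wide ones \cite{Ela25}; see also \cite{AHZ24}. Applying some terms rarely, as larger impulses, is the idea of multiple time stepping \cite{TBM92}. Expanding a smooth function in ridge functions through its Fourier representation is a standard device \cite{Bar93}, and ordered covers with transversal boundaries come from patchy feedbacks \cite{AB99}. Our contribution is to realize such a scheme by a static partition of the state space, with a schedule that loses no factor in the number of cells, and to prove the converse. The notation is collected in the Appendix.

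\section{Preliminary Definitions}

\subsection{Control Systems}

The plant and the specification are
\[
P:\ \dot x=f(x,u)=f_{0}(x)+F(x)u,\quad u\in U,\qquad\qquad Q:\ \dot z=g(z),
\]
where $x,z\in\R^{n}$, the set $U\subset\R^{m}$ is compact and convex, and $f_{0},F,g$ are of class $C^{\infty}$. We take these maps to be globally Lipschitz. Only their values on a bounded set will matter, so this can always be arranged by a cut--off. The flow of $Q$ is denoted by $\phi_{t}$.

\subsection{Symbolic Controllers}

\begin{definition}
A \textit{symbolic controller} of \textit{size} $N$ consists of pairwise disjoint convex sets $K_{1},\dots,K_{N}\subseteq\R^{n}$, called \textit{cells}, and inputs $u_{1},\dots,u_{N}\in U$. We identify it with the map $\kappa$ equal to $u_{i}$ on $K_{i}$. Its \textit{domain} is the union of the cells.
\end{definition}

Given a sampling time $\tau>0$ and a measurement precision $\theta\geq0$, a \textit{closed--loop trajectory} is a trajectory of $P$ with input
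\[
u(t)=\kappa(\hat x_{j}),\qquad t\in[j\tau,(j+1)\tau[,
\]
where $\hat x_{j}$ is any point with $\|\hat x_{j}-x(j\tau)\|\leq\theta$. The closed loop is \textit{non--blocking} if these points always lie in the domain of $\kappa$. This is the scheme of \cite{PBD10}: a sampler, an analog--to--digital converter, a table and a zero order hold. There the cells are the cubes of a lattice, while here their shape is part of the design.

The next notion treats sampling and measurement errors together.

\begin{definition}
A \textit{$\delta$--solution in a set $X$} is a pair of maps $x,\hat x$ from an interval to $X$ such that $x$ is absolutely continuous, $\hat x$ is measurable with values in the domain of $\kappa$, $\|\hat x-x\|\leq\delta$, and $\dot x=f(x,\kappa(\hat x))$ almost everywhere. Its \textit{defect} is
\[
\mathcal{D}(t_{0},t_{1})=x(t_{1})-x(t_{0})-\int_{t_{0}}^{t_{1}}g(x(t))\,dt.
\]
\end{definition}

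If $\|f\|\leq V$ on $X\times U$, a closed--loop trajectory is a $(\theta+V\tau)$--solution in $X$ for as long as the state and its measurements stay in $X$.

\section{Problem Statement}\label{sec:problem}

\begin{problem}\label{problem}
Given $P$, $Q$, a compact set $X_{0}$ of initial states, a horizon $T\in\,]0,\infty]$ and a precision $\eps\in\,]0,1]$, find a symbolic controller and parameters $\tau,\theta$ such that, for all $x_{0}\in X_{0}$:
\begin{itemize}
\item[(i)] the closed loop started at $x_{0}$ is non--blocking on $[0,T[$;
\item[(ii)] each of its trajectories satisfies $\|x(t)-\phi_{t}(x_{0})\|\leq\eps$ for all $t\in[0,T[$.
\end{itemize}
Denote by $N(\eps)$ the least size of a solution.
\end{problem}

For $T=\infty$, condition (ii) implies that the sampled closed loop is $\eps$--approximately simulated by the sampled specification, which is the requirement of \cite{PBD10}. We ask in addition for precision between samples, and that no initial state be discarded. If $X_{0}$ has nonempty interior, any finite model that $\eps$--approximately simulates $P$ or $Q$ from $X_{0}$ has at least $c\,\eps^{-n}$ states, since its outputs must be $\eps$--dense in $X_{0}$. The same bound holds for any controller whose cells have diameter $O(\eps)$.

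We suppose that there is a compact set $X\supseteq X_{0}$ with the following properties.

\begin{itemize}
\item[(A1)] There is a $C^{\infty}$ map $k$, from a neighbourhood of $X$ to the interior of $U$, such that $f(x,k(x))=g(x)$.
\item[(A2)] The Jacobian $Dg$ is invertible at every zero of $g$ in $X$.
\item[(A3)] The closure of $\{\phi_{t}(x_{0}):x_{0}\in X_{0},\ t\in[0,T[\,\}$ lies in the interior of $X$. If $T=\infty$, there are $K,\lambda>0$ such that $\|\phi_{t}(z)-\phi_{t}(z')\|\leq Ke^{-\lambda t}\|z-z'\|$ for all $z,z'\in X$ and $t\geq0$.
\end{itemize}

Assumption (A1) is a strict form of a necessary condition. Suppose that Problem \ref{problem} is solvable for every $\eps$. For fixed $x_{0}$, a weak--$*$ limit of the inputs takes values in $U$ and drives $P$ exactly along $\phi_{t}(x_{0})$. By continuity, $g(z)\in f(z,U)$ at every point $z$ of this trajectory. Where $F$ is injective, the corresponding input is the smooth function $F^{\dagger}(g-f_{0})$. Assumption (A1) asks for such a function on a neighbourhood of $X$, with some input authority to spare. No stability property of $P$ is assumed.

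The lower bound needs a condition that excludes trivial cases such as a constant $k$.

\begin{itemize}
\item[(A4)] There is an interior point $x_{*}$ of $X_{0}$ at which $F(x_{*})$ is injective and one of the following holds. Either $Dk(x_{*})$ has rank at least two, or it has rank one and the Hessian at $x_{*}$ of some component of $k$, restricted to $\ker Dk(x_{*})$, has rank at least two.
\end{itemize}

\section{Symbolic Control Design on a Cube}\label{sec:cube}

In this section we solve a local problem on the cube $\Xi=[0,1[^{n}$. We write its points as $\xi=(s,y)$, where the first coordinate $s$ is the clock. There are $m+1$ available vector fields, and the controller must use them in prescribed proportions, which depend on $\xi$. We expand the proportions in ridge functions in Section \ref{sub:ridge}, distribute the terms among slabs in Section \ref{sub:schedule}, and pass to cells and closed--loop trajectories in Section \ref{sub:cells}. Set
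\[
Z=\Big\{v\in\R^{m+1}:\sum_{j=0}^{m}v_{j}=0\Big\},\qquad \bar p=\frac{\one}{m+1},\qquad A=\frac{1}{7(m+1)}.
\]

\subsection{From Smooth Functions to Ridge Functions}\label{sub:ridge}

\begin{definition}\label{def:adm}
A \textit{ridge function of norm at most $a$} is a map $\rho\circ\ell$, where $\ell:\R^{n}\to\R$ is affine with $\ell(\Xi)\subseteq[0,1]$, and $\rho$ is a vector--valued $C^{2}$ function on $[0,1]$ with $\|\rho\|,\|\rho'\|,\|\rho''\|\leq a$. We extend $\rho$ continuously by constants outside $[0,1]$.

For $M\geq1$, a map $q:\R^{n}\to Z$ is \textit{$M$--admissible} if it is a finite sum of $Z$--valued ridge functions $\rho_{l}\circ\ell_{l}$ of norms at most $a_{l}>0$, and there are weights $b_{l}\in\,]0,1]$ with
\[
\sum_{l}b_{l}\leq M,\qquad\sum_{l}a_{l}/b_{l}^{2}\leq A.
\]
\end{definition}

Each $\ell_{l}$ is $1$--Lipschitz for the infinity norm. Hence an admissible map is bounded by $A$ and is $A$--Lipschitz.

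\begin{lemma}\label{lem:fourier}
There are $M_{n}\geq1$ and $\omega_{0}>0$, depending only on $n$ and $m$, with the following property. Let $q^{*}:[-\frac12,\frac32]^{n}\to Z$ have $C^{3n+3}$ norm at most $\omega_{0}$, and let $h\in\,]0,1]$. Then there is an $M_{n}$--admissible $q$ with $\|q-q^{*}\|\leq h$ on $\Xi$. It is computed from $O(h^{-1/2})$ values of $q^{*}$ in $O(1/h)$ operations.
\end{lemma}

\begin{proof}
Multiply $q^{*}$ by a fixed cut--off function, equal to $1$ on $\Xi$ and supported in the interior of the larger cube, and extend the product with period $2$ in each variable. Its Fourier coefficients satisfy $\hat q_{\zeta}=O(\omega_{0}\langle\zeta\rangle^{-3n-3})$, where $\zeta\in\mathbb{Z}^{n}$ and $\langle\zeta\rangle=1+\|\zeta\|$. Let $D=\lceil h^{-1/(2n)}\rceil$. The trigonometric interpolant of the product on the grid $\frac{2}{2D+1}\mathbb{Z}^{n}$ is
\[
q(\xi)=\sum_{\|\zeta\|\leq D}\operatorname{Re}\big(c_{\zeta}e^{\mathrm{i}\pi\zeta\cdot\xi}\big),\qquad c_{\zeta}=\sum_{\mu\in\mathbb{Z}^{n}}\hat q_{\zeta+(2D+1)\mu}.
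\]
For $\|\zeta\|\leq D$ we have $\|\zeta+(2D+1)\mu\|\geq\langle\zeta\rangle\|\mu\|$, so $c_{\zeta}=O(\omega_{0}\langle\zeta\rangle^{-3n-3})$. The interpolation error is at most $2\sum_{\|\zeta\|>D}\|\hat q_{\zeta}\|=O(\omega_{0}D^{-2n-3})=O(\omega_{0}h)$.

On $\Xi$, the term of index $\zeta$ is a $Z$--valued ridge function with
\[
\ell_{\zeta}(\xi)=\frac12+\frac{\zeta\cdot(\xi-\frac12\one)}{n\langle\zeta\rangle},\qquad a_{\zeta}=(\pi n\langle\zeta\rangle)^{2}\|c_{\zeta}\|=O(\omega_{0}\langle\zeta\rangle^{-3n-1}).
\]
Discard the zero terms, and take $b_{\zeta}=\langle\zeta\rangle^{-n-1/3}$ and $M_{n}=\sum_{\zeta\in\mathbb{Z}^{n}}b_{\zeta}<\infty$. Then $\sum a_{\zeta}/b_{\zeta}^{2}=O(\omega_{0}M_{n})$. Both requirements hold if $\omega_{0}$ is small. One period of the grid has $O(h^{-1/2})$ points, so direct evaluation of the discrete Fourier transform takes $O(1/h)$ operations.
\end{proof}

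\subsection{From Ridge Functions to Slabs}\label{sub:schedule}

The next lemma is the core of the construction. It replaces $q$ by a function that has only $O(1/h)$ affine pieces in total, and that has the same integral as $q$, up to $O(h)$, along every regular curve parametrized by the clock.

\begin{lemma}\label{lem:schedule}
Let $q$ be $M$--admissible and let $h\in\,]0,1]$. There are a partition of $[0,1[$ into half--open intervals $I$ of length at most $h$, called \textup{slabs}, and a map $\psi:[0,1[\,\times\R^{n-1}\to Z$ with the following properties. The implied constants are absolute.
\begin{itemize}
\item[(i)] For $s\in I$, the map $\psi(s,\cdot)=\psi_{I}$ does not depend on $s$. It is bounded by $1/(m+1)$ and is $\Lambda_{I}$--Lipschitz, where $\sum_{I}\Lambda_{I}|I|\leq1$.
\item[(ii)] For each $I$, parallel hyperplanes cut $[0,1[^{n-1}$ into strips on which $\psi_{I}$ is affine. The total number of strips, over all slabs, is $O(M/h)$.
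\item[(iii)] Let $[s_{0},s_{1}]\subset[0,1[$ and let $z:[s_{0},s_{1}]\to\R^{n}$ have first coordinate $s$. If $z'$ is bounded by $L'\geq1$ and is $L'$--Lipschitz, then
\[
\int_{s_{0}}^{s_{1}}\big(\psi(z(s))-q(z(s))\big)\,ds=O(L'h).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Layers.} Let $\Pi_{i}\rho_{l}$ be the piecewise linear interpolant of $\rho_{l}$ at the multiples of $2^{-i}$. Set $\chi_{l,0}=\Pi_{0}\rho_{l}$ and $\chi_{l,i}=\Pi_{i}\rho_{l}-\Pi_{i-1}\rho_{l}$ for $i\geq1$, so that $\rho_{l}=\sum_{i\geq0}\chi_{l,i}$. The interpolation bound $\|\rho_{l}-\Pi_{i}\rho_{l}\|\leq a_{l}4^{-i}/8$ gives
\begin{equation}\label{eq:layer}
\|\chi_{l,i}\|\leq a_{l}4^{-i},\qquad\operatorname{Lip}(\chi_{l,i})\leq a_{l}2^{-i}.
\end{equation}
The function $\chi_{l,i}$ has at most $2^{i}+1$ knots, so the jumps of its slope add up to at most $4a_{l}$ in norm. We call $\alpha=(l,i)$ a layer, and put $q_{\alpha}=\chi_{l,i}\circ\ell_{l}$.

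Let $B=h^{-1/2}$, and retain the layers with $2^{i}\leq b_{l}B$. The other layers have a sum bounded by
\begin{equation}\label{eq:trunc}
\tfrac43\sum_{l}a_{l}(b_{l}B)^{-2}\leq\tfrac43Ah.
\end{equation}
From now on, sums over $\alpha$ run over the retained layers.

\textit{Periods.} Layer $\alpha$ will be used with period $T_{\alpha}=R_{\alpha}h$, where
\[
R_{\alpha}=\Big\lceil b_{l}^{-1}\min\big\{2^{3i/2},(2^{i}B)^{1/2}\big\}\Big\rceil.
\]
The number inside the ceiling is at least $1$, so rounding at most doubles it. Since $b_{l}^{-1}\leq2^{-i}B$, we have $T_{\alpha}\leq2B^{3/2}h\leq2$. Using $\sum_{i\geq0}2^{-i/2}<7/2$, we obtain
\begin{align}
\sum_{\alpha}R_{\alpha}a_{l}4^{-i}&\leq2\sum_{l}\frac{a_{l}}{b_{l}}\sum_{i}2^{-i/2}\leq7A,\label{eq:S1}\\
\sum_{\alpha}a_{l}T_{\alpha}^{2}&\leq4Bh^{2}\sum_{l}\frac{a_{l}}{b_{l}^{2}}\sum_{2^{i}\leq B}2^{i}\leq8Ah,\label{eq:S2}\\
\sum_{\alpha}2^{i}\Big(\frac{1}{T_{\alpha}}+1\Big)&\leq\frac1h\sum_{l}b_{l}\sum_{2^{i}\leq B}\Big(2^{-i/2}+(2^{i}/B)^{1/2}\Big)+2MB\leq\frac{9M}{h}.\label{eq:S3}
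\end{align}

\textit{Windows.} Put $w_{\alpha}=R_{\alpha}a_{l}4^{-i}/(7A)$. By \eqref{eq:S1} there are pairwise disjoint intervals $[o_{\alpha},o_{\alpha}+w_{\alpha}[\,\subseteq[0,1[$. The windows of $\alpha$ are
\[
W_{\alpha,j}=[s_{\alpha,j},s_{\alpha,j}+w_{\alpha}h[,\qquad s_{\alpha,j}=jT_{\alpha}+o_{\alpha}h,\quad j=0,1,\dots
\]
Each window lies between two consecutive multiples of $h$. All windows are pairwise disjoint, because different layers occupy different positions modulo $h$. At most $1/T_{\alpha}+1$ windows of $\alpha$ meet $[0,1[$. Define
\[
\psi(s,y)=\frac{R_{\alpha}}{w_{\alpha}}\,q_{\alpha}(s_{\alpha,j},y)\quad\text{if }s\in W_{\alpha,j},
\]
and $\psi=0$ outside the windows. The slabs are obtained by cutting $[0,1[$ at the endpoints of the windows and at the multiples of $h$.

By \eqref{eq:layer}, $\|\psi\|\leq7A=1/(m+1)$. On a window of $\alpha$ we can take $\Lambda_{I}=R_{\alpha}a_{l}2^{-i}/w_{\alpha}$, and elsewhere $\Lambda_{I}=0$. Therefore
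\[
\sum_{I}\Lambda_{I}|I|\leq\sum_{\alpha}(1+T_{\alpha})a_{l}2^{-i}\leq6A\leq1,
\]
which proves (i). A window of $\alpha$ has at most $2^{i}$ strips, and any other slab has one. Hence (ii) follows from \eqref{eq:S3}.

\textit{Quadrature.} Fix $\alpha$, let $\gamma=q_{\alpha}\circ z$, and let $\psi_{\alpha}$ be the part of $\psi$ supported on the windows of $\alpha$. A window contained in $[s_{0},s_{1}]$ contributes
\[
T_{\alpha}\gamma(s_{\alpha,j})+O(T_{\alpha}a_{l}2^{-i}L'h)
\]
to the integral of $\psi_{\alpha}\circ z$. At most two other windows of $\alpha$ meet $[s_{0},s_{1}]$, and each contributes at most $T_{\alpha}a_{l}4^{-i}$. Thus
\begin{equation}\label{eq:quad1}
\int_{s_{0}}^{s_{1}}\psi_{\alpha}(z)\,ds=T_{\alpha}\sum_{s_{\alpha,j}\in[s_{0},s_{1}]}\gamma(s_{\alpha,j})+O\big(a_{l}2^{-i}L'h+T_{\alpha}a_{l}4^{-i}\big).
\end{equation}

We claim that each component of $\gamma'$ has total variation at most $16a_{l}L'$. Write
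\[
\chi_{l,i}(t)=\chi_{l,i}(0)+\sum_{\beta}\mu_{\beta}(t-\beta)_{+},\qquad\sum_{\beta}\|\mu_{\beta}\|\leq4a_{l},
\]
where $\beta$ runs over the knots. The derivative of $t(s)=\ell_{l}(z(s))$ is bounded by $L'$ and is $L'$--Lipschitz. Hence $(t(s)-\beta)_{+}+L's^{2}/2$ is the maximum of two convex functions, and its slopes lie in $[-L',2L']$. So the derivative of $(t(s)-\beta)_{+}$ has variation at most $4L'$, however often the curve crosses the knot. This proves the claim.

On an interval of length $T_{\alpha}$, the error of the trapezoidal rule is at most $T_{\alpha}^{2}/8$ times the variation of $\gamma'$ on that interval. Apply the rule between the first and the last node in $[s_{0},s_{1}]$, and bound the end terms by \eqref{eq:layer}. This gives
\begin{equation}\label{eq:quad2}
T_{\alpha}\sum_{s_{\alpha,j}\in[s_{0},s_{1}]}\gamma(s_{\alpha,j})=\int_{s_{0}}^{s_{1}}\gamma\,ds+O\big(a_{l}L'T_{\alpha}^{2}+T_{\alpha}a_{l}4^{-i}\big).
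\end{equation}
The same estimate holds if there is no node, since then $s_{1}-s_{0}\leq T_{\alpha}$. Summing \eqref{eq:quad1} and \eqref{eq:quad2} over $\alpha$, and using \eqref{eq:trunc}, \eqref{eq:S1} and \eqref{eq:S2}, we obtain (iii).
\end{proof}

The two terms in the definition of $R_{\alpha}$ make the sum in \eqref{eq:S3} decay geometrically from both ends of the range of $i$. This is why no logarithmic factor appears.

\subsection{From Slabs to Cells}\label{sub:cells}

By Lemma \ref{lem:schedule}(i), $\bar p+\psi_{I}(y)$ is a probability vector. Let $\Gamma_{I,j}(y)$ be the sum of its entries of index $0,\dots,j$, and let $\Gamma_{I,-1}=0$. For $(s,y)\in\Xi$ with $s$ in the slab $I=[s_{I},s_{I}+|I|[$, define
\begin{equation}\label{eq:J}
J(s,y)=j\quad\Longleftrightarrow\quad\Gamma_{I,j-1}(y)\leq\frac{s-s_{I}}{|I|}<\Gamma_{I,j}(y).
\end{equation}
A slab, a strip and a value of $j$ determine a convex subset of $\Xi$, given by six linear inequalities. So $J$ is constant on each of $O(mM/h)$ such sets, which partition $\Xi$.

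\begin{theorem}\label{th:local}
Let $q$ be $M$--admissible, let $h\in\,]0,1]$, and let $J$ be given by \eqref{eq:J}. Suppose that:
\begin{itemize}
\item $v_{0},\dots,v_{m}:\Xi\to\R^{n}$ have first component $1$, are bounded by $L$ and are $L$--Lipschitz;
\item $p^{*}:\Xi\to\R^{m+1}$ is continuous and $\|p^{*}-\bar p-q\|\leq h$;
\item $\varphi_{0},\dots,\varphi_{m}:\Xi\to\R^{n}$ are bounded by $H$, are $H$--Lipschitz, and satisfy $\sum_{j}p^{*}_{j}\varphi_{j}=0$.
\end{itemize}
Let $\xi:[s_{0},s_{1}]\to\Xi$ be absolutely continuous with first coordinate $s$, and suppose that almost everywhere
\[
\xi'(s)=v_{j(s)}(\xi(s)),\qquad j(s)=J(\hat\xi(s)),
\]
where $\hat\xi$ is measurable, takes values in $\Xi$, and satisfies $\|\hat\xi-\xi\|\leq h^{2}/M$. Then
\[
\int_{s_{0}}^{s_{1}}\varphi_{j(s)}(\xi(s))\,ds=O(Hh),
\]
with an implied constant that depends only on $m$ and $L$.
\end{theorem}

\begin{proof}
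Let $\mathbf{e}_{0},\dots,\mathbf{e}_{m}$ be the standard basis of $\R^{m+1}$, and write $\xi=(s,y)$ and $\hat\xi=(\hat s,\hat y)$. We first show that, for all $s\in[s_{0},s_{1}]$,
\begin{equation}\label{eq:pwm}
\int_{s_{0}}^{s}\big(\mathbf{e}_{j(\cdot)}-\bar p-\psi(\xi)\big)=O(h).
\end{equation}
Consider a slab $I$ contained in the interval of integration, and let $y_{I}=y(s_{I})$. At points of $I$ farther than $h^{2}/M$ from its ends, we have $\hat s\in I$ and $\|\hat y-y_{I}\|\leq(L+1)h$. At these points the thresholds $s_{I}+|I|\Gamma_{I,j}(\hat y)$ and $s_{I}+|I|\Gamma_{I,j}(y_{I})$ differ by $O(\Lambda_{I}|I|h)$. Hence $j(\cdot)$ agrees with $J(\cdot,y_{I})$ on $I$, outside a set of measure $O(h^{2}/M+\Lambda_{I}|I|h)$. Moreover, by \eqref{eq:J},
\[
\int_{I}\mathbf{e}_{J(\cdot,y_{I})}=|I|\big(\bar p+\psi_{I}(y_{I})\big)=\int_{I}\big(\bar p+\psi(\xi)\big)+O(\Lambda_{I}|I|h).
\]
There are $O(M/h)$ slabs and $\sum\Lambda_{I}|I|\leq1$, so these errors add up to $O(h)$. The at most two incomplete slabs contribute $O(h)$. This proves \eqref{eq:pwm}.

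Lemma \ref{lem:schedule}(iii) does not apply to $\xi$, whose derivative jumps. We compare $\xi$ with a more regular curve. Put $p=\bar p+q$ and
\[
E(s)=\int_{s_{0}}^{s}\big(\mathbf{e}_{j(\cdot)}-p(\xi)\big),\qquad z(s)=\xi(s_{0})+\int_{s_{0}}^{s}\sum_{j}p_{j}(\xi)v_{j}(\xi),
\]
and let $\bar E(s)$ be the maximum of $\|E\|$ on $[s_{0},s]$. The first coordinate of $z$ is $s$. Since $\xi$ is $L$--Lipschitz, $z'$ is bounded and Lipschitz with constant $O(1)$. Also $\xi(s)-z(s)=\sum_{j}\int_{s_{0}}^{s}v_{j}(\xi)\,dE_{j}$, and integration by parts gives $\|\xi(s)-z(s)\|=O(\bar E(s))$. Now write
\begin{align*}
E(s)={}&\int_{s_{0}}^{s}\big(\mathbf{e}_{j(\cdot)}-\bar p-\psi(\xi)\big)+\int_{s_{0}}^{s}\big(\psi(z)-q(z)\big)\\
&+\int_{s_{0}}^{s}\big(\psi(\xi)-\psi(z)\big)+\int_{s_{0}}^{s}\big(q(z)-q(\xi)\big).
\end{align*}
The first two integrals are $O(h)$, by \eqref{eq:pwm} and Lemma \ref{lem:schedule}(iii). Let $\Lambda$ be the step function equal to $\Lambda_{I}$ on $I$. Since $\xi$ and $z$ have the same first coordinate, we get
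\[
\bar E(s)\leq Ch+C\int_{s_{0}}^{s}(\Lambda+1)\bar E.
\]
As $\int_{0}^{1}(\Lambda+1)\leq2$, Gr\"onwall's inequality yields $\bar E=O(h)$.

It follows that $E^{*}(s)=\int_{s_{0}}^{s}(\mathbf{e}_{j(\cdot)}-p^{*}(\xi))$ is also $O(h)$. Because $\sum_{j}p^{*}_{j}\varphi_{j}=0$, the integral in the statement equals $\sum_{j}\int_{s_{0}}^{s_{1}}\varphi_{j}(\xi)\,dE^{*}_{j}$. A second integration by parts shows that it is $O(Hh)$.
\end{proof}

\section{Integrated Symbolic Control Design}\label{sec:global}

We now cover $X$ by boxes, each with its own clock, and apply Section \ref{sec:cube} in each box. The boxes shrink near the equilibria of $Q$, where the motion is slow. Assumptions (A1) and (A2) are in force. The design has an accuracy parameter $\eta\in\,]0,1]$, and all constants are independent of $\eta$.

Both assumptions persist under a small enlargement of $X$. For the construction we may therefore suppose that $X$ is a finite union of closed cubes of a grid. Fix a compact neighbourhood $X^{+}$ of $X$ inside the domain of $k$, and the vertices $d_{0},\dots,d_{m}$ of a simplex in $\R^{m}$ with barycentre $0$. Let $\omega>0$ be a small constant, to be chosen in Lemma \ref{lem:boxes}, and put
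\[
\sigma=\omega^{2},\qquad r(x)=\max\{|g(x)|,\eta\}.
\]

\begin{algorithm}\label{alg}
Construction of the controller $\kappa$.
\begin{enumerate}
\item Subdivide the cubes of $X$ dyadically, stopping at a cube as soon as its Euclidean diameter is less than $\sigma$ times the value of $r$ at its centre. Enumerate the centres of the final cubes as $x_{\nu}$, and put $r_{\nu}=r(x_{\nu})$. Call $\nu$ \textit{active} if $r_{\nu}>\eta$.
\item For active $\nu$, choose an orthogonal matrix $G_{\nu}$ with $G_{\nu}\one=\sqrt n\,g(x_{\nu})/r_{\nu}$. For the other $\nu$, let $G_{\nu}$ be the identity. Set
\[
\Phi_{\nu}(\xi)=x_{\nu}+\sigma r_{\nu}G_{\nu}(\xi-\tfrac12\one),\quad\Delta_{\nu}=\Phi_{\nu}(\Xi),\quad\Delta_{\nu}^{+}=\Phi_{\nu}\big([-\tfrac12,\tfrac32]^{n}\big).
\]
We call the sets $\Delta_{\nu}$ \textit{boxes}.
\item If $\nu$ is not active, let $\kappa_{\nu}=k(x_{\nu})$ on $\Delta_{\nu}$.
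\item If $\nu$ is active, let $u_{\nu,j}=k(x_{\nu})+\omega r_{\nu}d_{j}$ for $j=0,\dots,m$. Let $\lambda_{j}(\xi)$ be the barycentric coordinates of $k(\Phi_{\nu}(\xi))$ with respect to these inputs, and put
\[
\beta_{j}(\xi)=\frac{\sqrt n}{r_{\nu}}G_{\nu}^{\top}f(\Phi_{\nu}(\xi),u_{\nu,j}),\qquad p^{*}_{j}=\frac{\lambda_{j}\beta_{j,1}}{\sum_{i}\lambda_{i}\beta_{i,1}},
\]
where $\beta_{j,1}$ is the first component of $\beta_{j}$. Apply Lemma \ref{lem:fourier} to $q^{*}=p^{*}-\bar p$ with $h=\eta/r_{\nu}$, form $J$ as in \eqref{eq:J}, and let $\kappa_{\nu}(\Phi_{\nu}(\xi))=u_{\nu,J(\xi)}$.
\item Let $\kappa(x)=\kappa_{\nu}(x)$, where $\nu$ is the least index with $x\in\Delta_{\nu}$.
\end{enumerate}
\end{algorithm}

Step 1 terminates because $r\geq\eta$. In Step 2 the main diagonal of an active box points along $g$, so the motion is transversal to all its facets. In Step 4 the weights $p^{*}_{j}$ correct the time fractions $\lambda_{j}$ for the fact that the speed of the clock depends on the input.

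\begin{lemma}\label{lem:boxes}
There is a choice of $\omega$, independent of $\eta$, for which the following hold.
\begin{itemize}
\item[(i)] The boxes cover $X$, and each box meets $O(1)$ others. For every $\varsigma>0$ there are $O(1)$ indices with $r_{\nu}\in[\varsigma,2\varsigma[$. In particular there are $O(1+\log(1/\eta))$ boxes, and $\sum_{\nu}r_{\nu}=O(1)$.
\item[(ii)] For $x\in X$, the Euclidean ball $\mathcal{B}_{x}$ with centre $x$ and radius $\sigma r(x)/16$ meets $O(1)$ boxes. For each of them, $r_{\nu}/r(x)\in[\frac14,4]$ and $\mathcal{B}_{x}\subseteq\Delta_{\nu}^{+}$.
\item[(iii)] If $\nu,\nu'$ are active and $x\in\Delta_{\nu}^{+}\cap\Delta_{\nu'}^{+}$, then all components of the vectors $\sqrt n\,r_{\nu}^{-1}G_{\nu}^{\top}f(x,u_{\nu',j})$ lie in $[\frac12,2]$.
\item[(iv)] For active $\nu$, the inputs $u_{\nu,j}$ lie in $U$, the maps $\beta_{j}$ have $C^{1}$ norm $O(1)$, and $q^{*}$ satisfies the hypothesis of Lemma \ref{lem:fourier}.
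\end{itemize}
\end{lemma}

\begin{proof}
The function $r$ is Lipschitz, and bounded on $X^{+}$, uniformly in $\eta$. The set $\Delta_{\nu}^{+}$ lies within distance $\sqrt n\,\sigma r_{\nu}$ of $x_{\nu}$. For small $\omega$ we therefore have $\sigma r_{\nu}\leq1$ and $\Delta_{\nu}^{+}\subseteq X^{+}$, together with $r/r_{\nu}\in[\frac12,2]$ on $\Delta_{\nu}^{+}$ and $r/r(x)\in[\frac12,2]$ on $\mathcal{B}_{x}$.

We begin with (iii) and (iv), where the implied constants do not depend on $\omega$. In the situation of (iii), $r_{\nu'}\leq4r_{\nu}$, and $x_{\nu},x_{\nu'}$ are within $O(\sigma r_{\nu})$ of $x$. Since $f(x_{\nu'},k(x_{\nu'}))=g(x_{\nu'})$, we get $f(x,u_{\nu',j})=g(x_{\nu})+O(\omega r_{\nu})$. The vector in (iii) is thus $\one+O(\omega)$.

In particular $\beta_{j}=\one+O(\omega)$. For $1\leq i\leq3n+3$, the derivatives of $\beta_{j}$ of order $i$ are $O((\sigma r_{\nu})^{i}/r_{\nu})=O(\sigma)$. The numbers $\lambda_{j}-1/(m+1)$ are fixed linear functions of $(k(\Phi_{\nu}(\xi))-k(x_{\nu}))/(\omega r_{\nu})$, whose $C^{3n+3}$ norm is $O(\sigma/\omega)=O(\omega)$. Hence $p^{*}-\bar p$, which takes values in $Z$, has $C^{3n+3}$ norm $O(\omega)$. Finally, $k(X)$ is at positive distance from the boundary of $U$. So (iii) and (iv) hold for small $\omega$, which we now fix.

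The box $\Delta_{\nu}$ contains the open ball of radius $\sigma r_{\nu}/2$ about $x_{\nu}$, and hence the dyadic cube with centre $x_{\nu}$. So the boxes cover $X$. This dyadic cube has diameter at least $c\,r_{\nu}$. Indeed, either it is one of the initial cubes, or its parent failed the stopping test, and $r$ is Lipschitz. The dyadic cubes have disjoint interiors. By comparing volumes, a ball of radius $O(\varsigma)$ contains $O(1)$ centres with $r_{\nu}$ comparable to $\varsigma$. Boxes that meet have comparable values of $r_{\nu}$, so each box meets $O(1)$ others.

By (A2), $g$ has finitely many zeros in $X$, and $|g(x)|\geq c\min\{1,d(x)\}$ on $X$, where $d(x)$ is the distance to these zeros. Hence $\{x\in X:|g(x)|\leq2\varsigma\}$ is covered by $O(1)$ balls of radius $O(\varsigma)$. This completes the proof of (i).

If $\mathcal{B}_{x}$ meets $\Delta_{\nu}$, comparison of $r$ at a common point gives $r_{\nu}/r(x)\in[\frac14,4]$. The diameter of $\mathcal{B}_{x}$ is then at most $\sigma r_{\nu}/2$, so $\mathcal{B}_{x}\subseteq\Delta_{\nu}^{+}$. The volume comparison bounds the number of such boxes, and (ii) follows.
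\end{proof}

The next result involves no stability assumption on either system.

\begin{theorem}\label{th:defect}
Suppose \textup{(A1)} and \textup{(A2)}. There are $c,C>0$ such that, for every $\eta\in\,]0,1]$, Algorithm \ref{alg} yields a symbolic controller with the following properties. Its domain contains $X$. It has at most $C/\eta$ cells, each defined by at most $C$ linear inequalities. Every $c\eta^{2}$--solution in $X$ satisfies
\[
\|\mathcal{D}(t_{0},t_{1})\|\leq C\eta\qquad\text{whenever }0\leq t_{1}-t_{0}\leq1.
\]
\end{theorem}

\begin{proof}
\textit{Size.} The local law $\kappa_{\nu}$ has $O(r_{\nu}/\eta)$ cells. The facet hyperplanes of the boxes that meet $\Delta_{\nu}$ cut each of these cells into $O(1)$ convex pieces, and each piece is contained in or disjoint from each of those boxes. The pieces that are disjoint from all boxes of smaller index are the cells of $\kappa$. By Lemma \ref{lem:boxes}(i), their number is $O(\sum_{\nu}r_{\nu}/\eta)=O(1/\eta)$.

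\textit{Defect within one box.} Let $\delta=c\eta^{2}$. Suppose that, on some time interval, $x$ and $\hat x$ lie in an active box $\Delta_{\nu}$ and $\kappa(\hat x)=\kappa_{\nu}(\hat x)$. Put $\xi=\Phi_{\nu}^{-1}(x)$ and $\hat\xi=\Phi_{\nu}^{-1}(\hat x)$. When the input is $u_{\nu,j}$, we have $\dot\xi=\beta_{j}/(\sigma\sqrt n)$. By Lemma \ref{lem:boxes}(iii), $s=\xi_{1}$ is a bi--Lipschitz function of time. In this parameter $\xi'=v_{j}(\xi)$, with $v_{j}=\beta_{j}/\beta_{j,1}$, and the defect is $\int\varphi_{j(s)}(\xi(s))\,ds$, with
\[
\varphi_{j}=\frac{\sigma\sqrt n}{\beta_{j,1}}\big(f(\Phi_{\nu},u_{\nu,j})-g(\Phi_{\nu})\big).
\]
The maps $v_{j}$ are bounded and Lipschitz with constant $O(1)$, and the maps $\varphi_{j}$ with constant $O(r_{\nu})$. Since $f$ is affine in $u$, assumption (A1) gives $\sum_{j}\lambda_{j}f(\Phi_{\nu},u_{\nu,j})=g(\Phi_{\nu})$, and hence $\sum_{j}p^{*}_{j}\varphi_{j}=0$. If $c$ is small, then
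\[
\|\hat\xi-\xi\|\leq\frac{\sqrt n\,c\eta^{2}}{\sigma r_{\nu}}\leq\frac{\eta^{2}}{M_{n}r_{\nu}^{2}}=\frac{h^{2}}{M_{n}},
\]
because $r_{\nu}$ is bounded. By Theorem \ref{th:local}, the defect on the interval is $O(r_{\nu}h)=O(\eta)$.

\textit{Defect in general.} Along any $\delta$--solution in $X$ we have $\kappa(\hat x)-k(x)=O(r(x))$. Therefore
\begin{equation}\label{eq:pointwise}
\dot x-g(x)=O(r(x)),\qquad\dot x=O(r(x)).
\end{equation}
If $c$ is small, it follows that there is a constant $t_{*}>0$ such that $x(t)$ and $\hat x(t)$ stay in $\mathcal{B}_{x(t_{0})}$ for $t_{0}\leq t\leq t_{0}+t_{*}$. It suffices to bound the defect when $t_{1}-t_{0}\leq t_{*}$. Let $r_{0}=r(x(t_{0}))$. If $r_{0}\leq4\eta$, the bound follows from \eqref{eq:pointwise}.

Otherwise, by Lemma \ref{lem:boxes}(ii), the $O(1)$ boxes that meet $\mathcal{B}_{x(t_{0})}$ are all active, and their enlargements contain this ball. For each of these boxes, Lemma \ref{lem:boxes}(iii) shows that every coordinate of $\Phi_{\nu}^{-1}(x(t))$ increases at rate at least $1/(2\sigma\sqrt n)$, whichever box supplies the input. So the times at which $x(t)$ is within Euclidean distance $\sqrt n\,\delta$ of a given facet hyperplane form an interval of length $O(\delta/r_{0})$. By \eqref{eq:pointwise}, these $O(1)$ intervals contribute $O(\delta)$ to the defect.

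What remains of $[t_{0},t_{1}]$ is a union of $O(1)$ intervals. On each of them, $x$ and $\hat x$ stay on one and the same side of every facet hyperplane. Hence they belong to the same fixed family of boxes, and a single local law is in use. The previous step bounds the defect on each such interval by $O(\eta)$.
\end{proof}

We can now solve Problem \ref{problem}.

\begin{theorem}\label{th:main}
Suppose \textup{(A1)--(A3)}. There are $c,C>0$ such that, for every $\eps\in\,]0,1]$, Algorithm \ref{alg} with $\eta$ a fixed multiple of $\eps$ yields a symbolic controller that solves Problem \ref{problem} for all $0<\tau\leq c\eps^{2}$ and $0\leq\theta\leq c\eps^{2}$. It has at most $C/\eps$ cells, each defined by at most $C$ linear inequalities.
\end{theorem}

\begin{proof}
Here $X$ is the set in (A1)--(A3), before enlargement. Let $T_{0}=T$ if $T$ is finite. Otherwise choose $T_{0}$ with $Ke^{-\lambda T_{0}}\leq1/2$. By Theorem \ref{th:defect} and Gr\"onwall's inequality, the solutions considered in that theorem satisfy
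\[
\|x(t)-\phi_{t-t_{0}}(x(t_{0}))\|\leq C_{1}\eta,\qquad t_{0}\leq t\leq t_{0}+T_{0}.
\]
Let $e(t)=\|x(t)-\phi_{t}(x_{0})\|$, where $x_{0}=x(0)\in X_{0}$. For finite $T$ we have $e\leq C_{1}\eta$. For $T=\infty$, assumption (A3) gives
\[
e((j+1)T_{0})\leq\tfrac12e(jT_{0})+C_{1}\eta,\qquad e(t)\leq Ke(jT_{0})+C_{1}\eta
\]
for $t\in[jT_{0},(j+1)T_{0}]$. In both cases $e\leq C_{2}\eta$, for as long as the state and its measurements stay in $X$.

Let $d>0$ be the distance from the closure in (A3) to the complement of $X$. Take $\eta=c_{1}\eps$, with $c_{1}\leq1$ and $C_{2}c_{1}\leq\min\{1,d/4\}$. Then take $c<d/2$ so small that $\theta+V\tau$ is within the tolerance of Theorem \ref{th:defect}. As long as $e<d/2$, the state and its measurements lie in $X$. The closed loop then does not block, and $e\leq C_{2}\eta\leq d/4$. By continuity $e$ never reaches $d/2$. So the closed loop is non--blocking and $e\leq\eps$ on $[0,T[$.
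\end{proof}

Since measurement errors of order $\eps^{2}$ are tolerated, the table can be placed behind a uniform converter with $2\log_{2}(1/\eps)+O(1)$ bits per coordinate.

\section{Space and Time Complexity Analysis}

\subsection{Lower Bounds}

We prove the converse for a larger class of controllers. A \textit{controller with memory} has finitely many pairwise disjoint convex cells. Its input on $[j\tau,(j+1)\tau[$ is an arbitrary $U$--valued signal determined by the indices of the cells that contain $x(0),x(\tau),\dots,x(j\tau)$. Measurements are exact, and only the cells count towards the size. A symbolic controller that solves Problem \ref{problem} for some $\theta$ also solves it for $\theta=0$, so it belongs to this class.

\begin{theorem}\label{th:lower}
Suppose \textup{(A1)} and \textup{(A4)}, and let $\varrho$ be the rank of $Dk(x_{*})$. There is $c>0$ such that, for all $\eps\in\,]0,1]$ and $\tau>0$, the size $N$ of any controller with memory that solves Problem \ref{problem} satisfies:
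\begin{itemize}
\item[(i)] $N\geq c/\eps$;
\item[(ii)] $N\geq c\,\eps^{-n/2}$, if the cells are cubes, of any sizes and orientations;
\item[(iii)] $N\geq c\,(\min\{\tau,1\}/\eps)^{\varrho}$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a Euclidean ball $\mathcal{B}\subseteq X_{0}$ centred at $x_{*}$, and $t_{*}\in\,]0,T[$, both small. Then all trajectories of $P$ and $Q$ that start in $\mathcal{B}$ remain, up to time $t_{*}$, in a fixed closed ball on which $k$ is defined and $F$ is injective. Let $V$ bound their Euclidean speeds. For $0<t\leq t_{*}$ define
\[
\bar k_{t}(x)=\frac1t\int_{0}^{t}k(\phi_{s}(x))\,ds.
\]

\textit{Equal inputs force nearly equal averages.} Along a closed--loop trajectory from $x_{0}\in\mathcal{B}$, condition (ii) of Problem \ref{problem} gives
\[
\int_{0}^{t}F(x)\big(u-k(x)\big)\,ds=x(t)-x_{0}-\int_{0}^{t}g(x)\,ds=O(\eps),\qquad t\leq t_{*}.
\]
The left inverse $F^{\dagger}(x(s))$ is bounded and Lipschitz in $s$. Integration by parts yields $\int_{0}^{t}(u-k(x))\,ds=O(\eps)$, and hence $\int_{0}^{t}u\,ds=t\bar k_{t}(x_{0})+O(\eps)$. Consequently, if the trajectories from $x,x'\in\mathcal{B}$ receive the same input on $[0,t[$, then
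\begin{equation}\label{eq:osc}
|\bar k_{t}(x)-\bar k_{t}(x')|=O(\eps/t).
\end{equation}

\textit{Consequences of \textup{(A4)}.} Let $W'\subset W$ be subspaces of dimensions $n-2$ and $n-1$. If $Dk(x_{*})$ vanishes on $W$, then $\varrho=1$ and $W=\ker Dk(x_{*})$. A symmetric form of rank at least two on $W$ cannot vanish on $W'\times W$. By compactness of the set of such pairs, there is $\gamma>0$ such that every pair satisfies one of the following:
\begin{itemize}
\item[(a)] $|Dk(x_{*})w|\geq\gamma$ for some unit vector $w\in W$;
\item[(b)] $|D^{2}k(x_{*})(w',w)|\geq\gamma$ for some unit vectors $w'\in W'$ and $w\in W$.
\end{itemize}
After decreasing $\gamma$, every subspace of dimension $n-\varrho+1$ also contains a unit vector $w$ with $|Dk(x_{*})w|\geq\gamma$. Shrink $\mathcal{B}$ and $t_{*}$ so that, on $\mathcal{B}$ and for all $t\leq t_{*}$, the first and second derivatives of $\bar k_{t}$ are within $\gamma/2$, in operator norm, of those of $k$ at $x_{*}$. None of these choices depends on the controller.

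\textit{Cells have small volume.} Let $\mathcal{E}\subseteq\mathcal{B}$ be an open ellipsoid contained in one cell, with centre $\bar x$ and semi--axes $\alpha_{1}\geq\dots\geq\alpha_{n}$. Let $\mathcal{E}'$ be the concentric ellipsoid of half the size. Trajectories from $\mathcal{E}'$ stay in $\mathcal{E}$ up to time $t=\min\{t_{*},\alpha_{n}/(3V)\}$, and $t\geq c\alpha_{n}$. Until then they produce the same cell indices and receive the same input. By \eqref{eq:osc}, the oscillation of $\bar k_{t}$ on $\mathcal{E}'$ is $O(\eps/\alpha_{n})$.

Let $W'$ and $W$ be spanned by the $n-2$ and the $n-1$ longest axes. In case (a), the values of $\bar k_{t}$ at $\bar x$ and $\bar x+\alpha_{n-1}w/5$ differ by at least $\gamma\alpha_{n-1}/10$. Hence
\begin{equation}\label{eq:casea}
\alpha_{n-1}\alpha_{n}=O(\eps).
\end{equation}
In case (b), the parallelogram at $\bar x$ with sides $\alpha_{n-2}w'/5$ and $\alpha_{n-1}w/5$ lies in $\mathcal{E}'$. The mixed second difference of $\bar k_{t}$ at its vertices has norm at least $\gamma\alpha_{n-2}\alpha_{n-1}/50$. Hence $\alpha_{n-2}\alpha_{n-1}\alpha_{n}=O(\eps)$. All semi--axes are $O(1)$, so $\operatorname{vol}\mathcal{E}=O(\eps)$ in both cases.

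By John's theorem \cite{Joh48}, a bounded convex set of positive volume contains an open ellipsoid with at least $n^{-n}$ times its volume. So each cell meets $\mathcal{B}$ in a set of volume $O(\eps)$. The cells cover $\mathcal{B}$, and (i) follows.

For (ii), consider a cubic cell of side $a$ that meets the ball $\mathcal{B}'$ concentric with $\mathcal{B}$ and of half the radius. Its intersection with $\mathcal{B}$ contains a ball of radius $c\min\{a,1\}$. The axes of a ball can be chosen freely, so case (a) applies, and \eqref{eq:casea} gives $\min\{a,1\}^{2}=O(\eps)$. The cell therefore meets $\mathcal{B}'$ in volume $O(\eps^{n/2})$.

For (iii), all initial states in one cell receive the same input up to time $t=\min\{\tau,t_{*}\}$. Apply \eqref{eq:osc} along a unit vector $w$ with $|Dk(x_{*})w|\geq\gamma$ in the span of the $n-\varrho+1$ longest axes of $\mathcal{E}$. We obtain $\alpha_{n-\varrho+1}=O(\eps/t)$, so $\operatorname{vol}\mathcal{E}=O((\eps/t)^{\varrho})$. We conclude as in (i).
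\end{proof}

Theorems \ref{th:main} and \ref{th:lower} together determine the optimal size.

\begin{corollary}\label{cor}
Under \textup{(A1)--(A4)} there are $c,C>0$ such that
\[
c/\eps\leq N(\eps)\leq C/\eps\qquad\text{for all }\eps\in\,]0,1].
\]
The same bounds hold for the least size of a controller with memory.
\end{corollary}

Memory thus saves at most a constant factor in the number of cells. In contrast, the shape of the cells and the sampling time affect the exponent. For $n\geq3$ no controller with cubic cells, multi--resolution or not, has the optimal order. For $\varrho\geq2$ the optimal order requires $\tau=O(\eps^{1-1/\varrho})$.

\subsection{Cost of the Design}

We regard the grid of $X$ and the constants of Section \ref{sec:global} as fixed data. We charge one unit for an arithmetic operation on real numbers, a comparison, an integer part, an elementary function, or an evaluation of $f_{0}$, $F$, $g$ or $k$.

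\begin{proposition}
Under \textup{(A1)} and \textup{(A2)}, Algorithm \ref{alg} has time and space complexity $O(1/\eta)$. It evaluates $f_{0},F,g,k$ at $O(\eta^{-1/2})$ points. Evaluating $\kappa$ at a given state takes $O(1+\log(1/\eta))$ operations.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:boxes}(i), Steps 1--3 take $O(1+\log(1/\eta))$ operations. In an active box, Lemma \ref{lem:fourier} uses $O(h^{-1/2})$ evaluations and $O(1/h)$ operations. Each nodal value of a retained layer costs $O(1)$, and there are $O(1/h)$ nodal values, windows and strips. To sort the windows in linear time, process the layers by increasing $o_{\alpha}$, and append each window to the list of the interval $[jh,(j+1)h[$ that contains it. By Lemma \ref{lem:boxes}(i), the sums over $\nu$ of $r_{\nu}/\eta$ and of $(r_{\nu}/\eta)^{1/2}$ are $O(1/\eta)$ and $O(\eta^{-1/2})$. Testing all pairs of boxes for intersection and listing the cells of $\kappa$ takes $O(1/\eta)$ further operations.

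To evaluate $\kappa$, scan the boxes, find the slab by binary search and the strip by an integer part, and test \eqref{eq:J}.
\end{proof}

Under (A1)--(A4), the running time $O(1/\eps)$ is therefore optimal among algorithms that list the cells of a solution.

\subsection{Dependence on the Dimension}

The constant in Theorem \ref{th:main} includes the number of boxes and the constant $M_{n}$, which may be very large for large $n$. Neither is needed if the plant has a global clock and the feedback is given as a sum of ridge functions. Appending a timer to the state provides any plant with such a clock.

\begin{theorem}\label{th:dimfree}
For all $m$ and $L\geq1$ there are $c,C>0$, depending on nothing else, with the following property. Suppose that, on $\Xi=[0,1[^{n}$:
\begin{itemize}
\item the first row of $F$ vanishes, and the first component $f_{0,1}$ of $f_{0}$ is at least $1/L$;
\item $U\supseteq[-14(m+1),14(m+1)]^{m}$, and $f(\cdot,u)$ is bounded by $L$ and $L$--Lipschitz for all $u\in U$;
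\item $g(x)=f(x,k(x))$, where $k$ is a sum of $M\geq1$ ridge functions whose norms add up to at most $1$.
\end{itemize}
Suppose also that the trajectories of $Q$ from $X_{0}$ stay at distance more than $2\eps$ from the complement of $\Xi$ for $t\in[0,T[$. Then a symbolic controller with at most $CM/\eps$ cells solves Problem \ref{problem} for all $\tau,\theta\leq c\eps^{2}/M$. Each cell is cut out of $\Xi$ by six linear inequalities.
\end{theorem}

\begin{proof}
Let $\Omega=14(m+1)$ and $u_{0}=-\Omega\one$, and for $j=1,\dots,m$ let $u_{j}$ be $\Omega$ times the $j$--th coordinate vector. The barycentric coordinates of $k$ with respect to these inputs are $p^{*}=\bar p+q$, where
\[
q_{0}=-\frac{k_{1}+\dots+k_{m}}{\Omega(m+1)},\qquad q_{j}=\frac{k_{j}}{\Omega}+q_{0}.
\]
The linear map $k\mapsto q$ has norm at most $2/\Omega=A$. So $q$ is $M$--admissible with weights $b_{l}=1$. Let $\kappa(x)=u_{J(x)}$, and apply Theorem \ref{th:local} with
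\[
v_{j}=f(\cdot,u_{j})/f_{0,1},\qquad\varphi_{j}=\big(f(\cdot,u_{j})-g\big)/f_{0,1}.
\]
These maps, and $g=\sum_{j}p^{*}_{j}f(\cdot,u_{j})$, are bounded and Lipschitz with constants that depend only on $m$ and $L$. Hence every $(h^{2}/M)$--solution in $\Xi$ has defect $O(h)$.

The hypotheses force $T\leq L$, so Gr\"onwall's inequality bounds the tracking error by $O(h)$ while the state and its measurements stay in $\Xi$. Take $h$ to be a small multiple of $\eps$, so that this bound is at most $\eps/2$. Then take $c\leq1$ so small that $\theta+L\tau\leq h^{2}/M$. While the error is below $\eps$, the state and its measurements do stay in $\Xi$. Hence the error never reaches $\eps$. The number of cells is $O(mM/h)$.
\end{proof}

\section{Examples}

\subsection{Nonlinear Control Systems}

For $n\geq3$ consider the plant
\[
\dot x_{1}=1,\qquad\dot x_{2}=u,\qquad\dot x_{i}=x_{i-1}-x_{i}\quad(i=3,\dots,n),
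\]
with $U=[-28,28]$. Let $Q$ be its closed loop under $k(x)=\frac{1}{2n}\sum_{i}x_{i}^{2}$, and take $X_{0}=[\frac18,\frac14]^{n}$ and $T=\frac12$. The trajectories of $Q$ stay in $[\frac18,\frac34]^{n}$, and $k$ is a sum of $n$ ridge functions of norm $1/n$. Theorem \ref{th:dimfree} applies with $m=1$ and $L=28$, and gives
\[
N(\eps)\leq Cn/\eps\qquad\text{for }\eps<1/16,
\]
with an absolute constant $C$. The second alternative in (A4) holds, so the order in $\eps$ is optimal. For comparison, a lattice of mesh $\eps$ has order $\eps^{-n}$ cells in $X_{0}$. Approximating $k$ pointwise within $\eps$ on convex cells has optimal order $\eps^{-(n+1)/2}$ \cite{Dav12}.

As a second example, take the plant $\dot x=u$ with $U$ a large ball. Then (A1) holds for every smooth $g$, with $k=g$, and the closed loop is a system with piecewise constant derivative \cite{AMP95}. By Theorem \ref{th:main}, on a fixed finite horizon and from a compact set of initial states, any smooth flow with nondegenerate equilibria is approximated within $\eps$ by the finely sampled trajectories of such a system with $O(1/\eps)$ polyhedral regions. This includes flows with limit cycles or chaotic attractors. Approximations that bound the derivative pointwise on a grid, in the manner of \cite{HHW98}, use order $\eps^{-n}$ regions.

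\subsection{Linear Control Systems}

Let $P$ be $\dot x=A_{p}x+B_{p}u$ with $B_{p}$ injective, and let $Q$ be $\dot z=A_{q}z$ with $A_{q}=A_{p}+B_{p}K_{q}$ Hurwitz. The matrix $A_{p}$ may be unstable. Let $X_{0}$ be a cube and $T=\infty$. Choose a ball $X$ as in (A3), and suppose that $K_{q}X$ lies in the interior of $U$. If $K_{q}$ has rank at least two, Corollary \ref{cor} shows that $N(\eps)$ has order exactly $1/\eps$. If $K_{q}$ has rank $n$, Theorem \ref{th:lower}(iii) shows that order $\eps^{-n}$ is unavoidable when the sampling time is held fixed.

\section{Discussion}

For matched specifications and input--affine plants, the exponent $n$ in the size of a symbolic controller is not intrinsic to the control problem. It comes from the use of a lattice, of a finite model, or of a fixed sampling time. Once the cells and the sampling time are designed together with the inputs, the optimal exponent under (A1)--(A4) is one.

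The result has limits. It is asymptotic in $\eps$, and outside Theorem \ref{th:dimfree} we have not controlled the constants. It says nothing about unmatched specifications, which can be followed only up to some positive precision. The construction uses $3n+3$ derivatives of the data. The input switches rapidly, with an amplitude that does not tend to zero with $\eps$ away from equilibria. Our sampling time is of order $\eps^{2}$, while Theorem \ref{th:lower} requires only $O(\eps^{1-1/\varrho})$, and we do not know the best value. When (A4) fails, as it does for a linear feedback with one input, the upper bound remains valid but we have not determined the optimal order.

Affine dependence on the input cannot simply be dropped. Consider the plant $\dot s=1+|u-y|^{2}$, $\dot y=0$, with $u,y\in\R^{m}$, and the specification $\dot s=1$, $\dot y=0$, which is matched by $k=y$. Precision $\eps$ on $[0,1[$ forces $\int_{0}^{1}|u-y|^{2}\,dt\leq\eps$. The input values of a symbolic controller must then be $\sqrt{\eps}$--dense among the initial values of $y$. If $X_{0}$ has nonempty interior, the size is at least $c\,\eps^{-m/2}$.

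\section*{Appendix: Notation}

The symbols $\|x\|$ and $|x|$ denote the infinity norm and the Euclidean norm of a vector, and $|I|$ is the length of an interval. Bounds, distances and Lipschitz constants refer to the infinity norm unless otherwise stated. The vector $\one$ has all entries equal to one, and $t_{+}=\max\{t,0\}$. For an injective matrix $F$ we write $F^{\dagger}=(F^{\top}F)^{-1}F^{\top}$. The symbol $[a,b[$ denotes a half--open interval. Linear inequalities that define a cell may be strict or not. The $C^{i}$ norm of a map is the largest supremum norm of its partial derivatives of order at most $i$. The letters $c,C$ denote positive constants that may change from line to line, and $O(a)$ denotes a scalar or vector of norm at most $Ca$. Unless a statement says otherwise, constants may depend on the data of the problem, but never on $\eps$, $\eta$, $h$, $\tau$, $\theta$ or the index of a box.

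\end{document}
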